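# The singular arc in multi-bang control with many control states

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convex relaxation of a multi-bang control problem yields discrete control values only outside the singular arc. We determine the size of this set for the Poisson equation when the control states have a small uniform spacing $h$, the cost parameter $\alpha$ is small, and free arcs are excluded. The target is generated by a Morse function $f$ that vanishes on the boundary, has no critical point there, and lies strictly between the control bounds. For $\alpha=o(h^2)$, the measure of the singular arc is asymptotic to $\int\sigma(\alpha h^{-4}|\nabla f|^4)\,dx$, where $\sigma$ depends neither on the dimension nor on the data. This function comes from a one-dimensional cell problem and is positive exactly below a critical value $\kappa_c<1/720$, at which the cell control begins to chatter. The singular arc therefore loses its volume at the scale $\alpha\asymp h^4$. It disappears only at a second scale: the nonconvex problem has no solution for $\alpha\le C_1h^2$ and a unique solution for $\alpha\ge C_2h^2$.

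## 1. Introduction

Clason and Kunisch [1] introduced the multi-bang control problem

$$
\begin{cases}\displaystyle\min_{u,y}\ \frac12\|y-z\|_{L^2}^2+\frac\alpha2\|u\|_{L^2}^2+\beta\int_\Omega\prod_{i=1}^d|u(x)-u_i|_0\,dx\\[1mm] \text{s.t.}\quad Ay=u,\quad u_1\le u\le u_d,\end{cases}\tag{1.1}
$$

where $|0|_0=0$ and $|t|_0=1$ otherwise. We take $A=-\Delta$ with homogeneous Dirichlet conditions on a smooth bounded domain $\Omega\subset\mathbb R^n$, $n\ge1$. In [1], problem (1.1) is replaced by a primal-dual system with a unique solution $(\bar u,\bar p)$. For large $\beta$, the *singular arc*

$$\mathcal S=\{x\in\Omega:\ \bar u(x)\notin\{u_1,\dots,u_d\}\}$$

is shown to lie in the set where the state equals the target, and controls are computed for up to $1001$ control states. If the target is attainable, this inclusion does not tell us how large $\mathcal S$ is. We ask whether additional control states remove the singular arc, and how many are needed.

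The following assumptions hold throughout.

**(A1)** The control states are $\{u_1<\dots<u_d\}=h\mathbb Z\cap[u_-,u_+]$ with fixed $u_\pm$, and $\beta>\alpha h^2/8$. The latter condition excludes free arcs; see [1, (2.7)].

**(A2)** The target is $z=A^{-1}f$, where $f\in C^2(\overline\Omega)$ is fixed, $f=0$ on $\partial\Omega$, and $u_-<f<u_+$ on $\overline\Omega$. All critical points of $f$ in $\overline\Omega$ are interior and nondegenerate.

We construct a continuous function $\sigma:[0,\infty)\to[0,1]$, independent of $n$, $\Omega$ and $f$, such that

$$
|\mathcal S|=(1+o(1))\int_\Omega\sigma\Big(\frac{\alpha|\nabla f|^4}{h^4}\Big)dx\qquad\text{as }h\to0,\ \alpha/h^2\to0.\tag{1.2}
$$

It satisfies $\sigma(0)=1$, and there is a constant $\kappa_c$ such that $\sigma(\kappa)>0$ if and only if $\kappa<\kappa_c$. For small $h$ and $\alpha$, we obtain four regimes.

1. If $\alpha\ll h^4$, the singular arc asymptotically fills $\Omega$.
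2. If $\alpha/h^4\to\kappa$, it has the local volume fraction $\sigma(\kappa|\nabla f|^4)$.
3. If $h^4\ll\alpha\ll h^2$, it concentrates at the critical points of $f$ and has measure of order $(h\alpha^{-1/4})^n$.
4. If $\alpha\ge C_2h^2$, it is a null set.

Problem (1.1) is solvable exactly if $|\mathcal S|=0$. Thus the number of states needed for $\bar u$ to be multi-bang on most of $\Omega$ has order $\alpha^{-1/4}$, whereas the number needed for an optimal control to exist has order $\alpha^{-1/2}$.

The earlier results on $\mathcal S$ known to us are qualitative. Clason and Do [2] study the limit $\alpha\to0$ for fixed control states and prove pointwise convergence when the generating control is itself discrete. Clason, Do and Pörner [3] derive error estimates under an assumption on $\bar p$ that implies $|\mathcal S|=0$. Clason, Tameling and Wirth [4, Section 3] show that targets with multi-bang solutions are dense and that singular arcs obstruct strong stability. Manns [5] combines the relaxation with a rounding procedure. Our cell problem is a nonautonomous relative of Fuller's problem [6,7] and of the fourth-order problem of Berkovitz and Pollard [8], and we use Fuller's solution at one point. A different instance of chattering for partial differential equations is given in [9].

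The main difficulty is that $\bar p$ solves a fourth-order inclusion without a comparison principle, and that the measure of a level set is in general unstable even under smooth convergence. We obtain stability from the energy method of Bernis [10] for compactly supported solutions. We then rescale to a problem with affine right-hand side, as is done for staircasing in [11], and identify its solution by a Liouville theorem. Uniqueness of the critical value follows from a contraction estimate for the infinitely many switching points.

Section 2 reduces the optimality system and shows that singular arcs persist. Section 3 treats the cell problem. Formula (1.2) and the existence threshold are proved in Section 4.

## 2. Reduced optimality system

We write $\varepsilon=\alpha^{1/4}$ and $\Theta=\frac12+\mathbb Z$. Let $Q$ be the maximal monotone rounding map: $Q(t)$ is the integer nearest to $t$ if $t\notin\Theta$, and $Q(t)=[t-\frac12,t+\frac12]$ if $t\in\Theta$. Constants $C$ do not depend on $h$, $\alpha$ or $\beta$.

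### 2.1. Relaxation and a priori estimate

On $[u_1,u_d]$, let $g(v)=\frac\alpha2v^2+\beta\prod_i|v-u_i|_0$, and let $\hat g$ be the piecewise affine interpolant of $g$ at the control states. Both are extended by $+\infty$. For $u_i<v<u_{i+1}$, assumption (A1) gives

$$g(v)-\hat g(v)=\beta-\tfrac\alpha2(v-u_i)(u_{i+1}-v)>0.$$

Hence $\hat g$ is the convex envelope of $g$. The system of [1],

$$A\bar y=\bar u,\qquad A\bar p=z-\bar y,\qquad \bar u\in\partial g^*(\bar p),\tag{2.1}$$

therefore characterizes the unique minimizer of the strictly convex functional $\hat J(u)=\frac12\|A^{-1}u-z\|_{L^2}^2+\int_\Omega\hat g(u)\,dx$. The next observation is standard; compare [4, Remark 3.5].

**Lemma 2.1.** *Problem (1.1) has a solution if and only if $|\mathcal S|=0$. In this case, $\bar u$ is its only solution.*

*Proof.* On each set $\{u_i<\bar u<u_{i+1}\}$, approximate $\bar u$ weakly by functions with values in $\{u_i,u_{i+1}\}$. Since $A^{-1}$ is compact and $\hat g$ is affine on $[u_i,u_{i+1}]$, the infimum in (1.1) equals $\hat J(\bar u)$. A solution of (1.1) thus minimizes $\hat J$ and equals $\bar u$. Finally, $\bar u$ attains the infimum exactly if $g(\bar u)=\hat g(\bar u)$ almost everywhere. □

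We use the following resolvent estimate; see [12] and [13, Section 3.1]. If $\operatorname{Re}\lambda\ge0$, $|\lambda|$ is sufficiently large, and $w=(\lambda+A)^{-1}\varphi$ with $\varphi\in L^\infty(\Omega)$, then

$$|\lambda|\,\|w\|_{L^\infty}+|\lambda|^{1/2}\|\nabla w\|_{L^\infty}\le C\|\varphi\|_{L^\infty}.\tag{2.2}$$

**Proposition 2.2.** *For sufficiently small $h$ and $\alpha$, the function $q=\bar p/\alpha$ belongs to $C^3(\Omega)$ and satisfies*

$$\alpha\Delta^2q+\bar u=f,\qquad \bar u\in hQ(q/h),\tag{2.3}$$

$$\|q-f\|_{L^\infty}+\varepsilon\|\nabla(q-f)\|_{L^\infty}\le C(h+\varepsilon^2).\tag{2.4}$$

*Up to a null set, $\mathcal S=\{q\in h\Theta\}$. Almost everywhere on $\mathcal S$, we have $\bar u=f$ and $\nabla^jq=0$ for $j=1,2,3$.*

*Proof.* We first ignore the control bounds. Let $\Gamma\ge0$ be a convex primitive of $Q$, and let $q$ minimize

$$\tfrac\alpha2\|Aq\|_{L^2}^2+\int_\Omega\big(h^2\Gamma(q/h)-fq\big)dx$$

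over $H^2(\Omega)\cap H_0^1(\Omega)$. Then $\alpha A^2q+u=f$ for some $u\in hQ(q/h)$, and $e=u-q$ satisfies $|e|\le h/2$. With $R_\alpha=(1+\alpha A^2)^{-1}$, we have

$$q-f=-R_\alpha e-\varepsilon^4AR_\alpha(Af).$$

For real $\varphi$, the real and imaginary parts of $(1+\mathrm i\varepsilon^2A)^{-1}\varphi$ are $R_\alpha\varphi$ and $-\varepsilon^2AR_\alpha\varphi$. Hence (2.2) gives (2.4).

For small $h$ and $\alpha$, it follows that $u_1<q<u_d$, so that $hQ(q/h)=\partial g^*(\alpha q)$. Thus $(u,\alpha q)$ solves (2.1) and equals $(\bar u,\bar p)$.

Interior regularity gives $q\in W^{4,r}_{\rm loc}(\Omega)$ for all $r<\infty$. The gradient of a Sobolev function vanishes almost everywhere on each level set. Applying this repeatedly, we find that the derivatives of $q$ of orders one to four vanish almost everywhere on $\{q\in h\Theta\}$, so $\bar u=f$ there. This proves the remaining claims, because $\{f\in h\mathbb Z\}$ is a null set by (A2). □

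From now on, $h$ and $\alpha$ are small enough for Proposition 2.2 to apply.

### 2.2. Persistence of singular arcs

The next lemma is a local version of the energy argument in [10].

**Lemma 2.3.** *There is $\gamma_0=\gamma_0(n)>0$ with the following property. If $\delta>0$ and $V\in H^4(B_r)$ satisfies $V\Delta^2V\le-\delta|V|$ and $|V|\le\gamma_0\delta r^4$ almost everywhere, then $V=0$ in $B_{r/2}$.*

*Proof.* By scaling, we may take $r=\delta=1$. Put $I(s)=\int_{B_s}V^2$. For $\frac12\le s<s'\le1$, let $\lambda=(s'-s)^{-1}$. Choose a cutoff function $\zeta$ supported in $B_{s'}$ with $\zeta=1$ on $B_s$ and $|\nabla\zeta|^2+|\nabla^2\zeta|\le C\lambda^2$. The assumption gives

$$\int\Delta V\,\Delta(\zeta^4V)+\int\zeta^4|V|\le0,$$

and integration by parts gives

$$\int\zeta^2|\nabla V|^2\le2\int\zeta^2|V||\Delta V|+C\lambda^2I(s').$$

By Young's inequality, $w=\zeta^4V$ therefore satisfies $\|\Delta w\|_{L^2}^2+\|w\|_{L^1}\le C\lambda^4I(s')$. The Nash-type inequality $\|w\|_{L^2}^2\le C\|\Delta w\|_{L^2}^{2n/(n+4)}\|w\|_{L^1}^{8/(n+4)}$ yields

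$$I(s)\le C\big((s'-s)^{-4}I(s')\big)^{1+4/(n+4)}.$$

Iterating along $s_k=\frac12+2^{-k-1}$ shows that $I(s_k)\to0$ if $I(1)$ is sufficiently small. □

**Corollary 2.4.** *If $\alpha\le h^2$, then $\mathcal S$ contains almost every $x\in\Omega$ with $\operatorname{dist}(f(x),h\mathbb Z)\ge C(\alpha h)^{1/5}$.*

*Proof.* Let $\delta=\operatorname{dist}(f(x),h\mathbb Z)$, $i=\lfloor f(x)/h\rfloor$ and $r=\delta/(2\|\nabla f\|_{L^\infty})$. Since $f=0$ on $\partial\Omega$, the ball $B_{2r}(x)$ lies in $\Omega$. On $B_r(x)$, the function $V=\alpha(q-(i+\frac12)h)$ satisfies $V\Delta^2V\le-\frac\delta2|V|$ by (2.3) and $|V|\le C\alpha h$ by (2.4). Lemma 2.3 applies if $\delta^5\ge C\alpha h$. □

In particular, if $h$ is fixed and no control state is a critical value of $f$, then $\bar u$ is multi-bang only on a set of measure $O(\alpha^{1/5})$.

## 3. Cell problem

Suppose that $f$ is affine and that $q=hW(f/h)$. Then (2.3) becomes

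$$\kappa W''''(t)+Q(W(t))\ni t,\qquad t\in\mathbb R,\tag{3.1}$$

with $\kappa=\alpha|\nabla f|^4/h^4$.

### 3.1. Existence and structure

For $\kappa>0$, let $U=U_\kappa$ be the unique minimizer of

$$\int_0^{1/2}\Big(\tfrac12|U''|^2+t\max(U,0)+(1-t)\max(-U,0)\Big)dt$$

subject to $U(0)=\kappa/2$ and $U(\frac12)=0$. It belongs to $W^{4,\infty}$ and is characterized by these boundary values together with

$$U''''=v-t,\qquad U''(0)=U''(\tfrac12)=0,\tag{3.2}$$

where $0\le v\le1$, $v=0$ on $\{U>0\}$, and $v=1$ on $\{U<0\}$. We call $v$ the *cell control*.

Let $T=T(\kappa)=\max\operatorname{supp}U$. We call $U$ *flat* if $U'(T)=U''(T)=U'''(T)=0$. This is automatically the case if $T<\frac12$.

**Lemma 3.1.** *The following hold.*

(a) *The zeros of $U$ in $(0,T)$ are simple and can accumulate only at $T$. There are infinitely many of them if and only if $U$ is flat.*

(b) *$|U|\le\kappa/2$.*

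(c) *$v=0$ almost everywhere if and only if $\kappa\ge1/720$. In this case, $U$ is not flat.*

(d) *$2T(\kappa)=(1+o(1))(720\kappa)^{1/5}$ as $\kappa\to0$.*

*Proof.* (a) The function $E=UU'''-U'U''$ satisfies $E(T)=0$ and $E'=UU''''-|U''|^2\le0$, with strict inequality almost everywhere on $\{U\ne0\}$. Hence $E>0$ on $[0,T)$, and $U'U''<0$ at each zero in $(0,T)$. This proves the first claim.

Denote these zeros by $\tau_1<\tau_2<\dots$, and append $T$ as the last one if there are finitely many. Put $\tau_0=0$, $\tau=\tau_1$, $I_k=(\tau_k,\tau_{k+1})$ and $L_k=|I_k|$. On $I_k$, the function $U$ has sign $(-1)^k$ and $U''''=-(-1)^k\ell_k$, where $\ell_k(t)=t$ for even $k$ and $\ell_k(t)=1-t$ for odd $k$. For $k\ge1$, define

$$(a_k,b_k,c_k)=(-1)^k\big(U',-U'',U'''\big)(\tau_k),\qquad\langle\varphi\rangle_k=\int_0^1\varphi(x)\,\ell_k(\tau_k+L_kx)\,dx.$$

Then $a_k,b_k\ge0$. Taylor's formula at $\tau_{k+1}$ turns $U(\tau_k)=0$ into

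$$c_{k+1}+3b_{k+1}/L_k+6a_{k+1}/L_k^2=L_k\langle x^3\rangle_k.\tag{3.3}$$

Expanding the derivatives in the same way and eliminating $c_{k+1}$, we obtain, with $m_k=\inf_{I_k}\ell_k$,

$$
\begin{aligned}
c_k&=L_k\langle1-x^3\rangle_k+3b_{k+1}/L_k+6a_{k+1}/L_k^2&&\ge\tfrac34m_kL_k,\\
b_k&=L_k^2\langle x-x^3\rangle_k+2b_{k+1}+6a_{k+1}/L_k&&\ge\tfrac14m_kL_k^2,\\
a_k&=\tfrac12L_k^3\langle x^2-x^3\rangle_k+\tfrac12b_{k+1}L_k+2a_{k+1}&&\ge\tfrac1{24}m_kL_k^3.
\end{aligned}\tag{3.4}
$$

On $I_0$, the conditions $U''(0)=0$ and $U(0)=\kappa/2$ become

$$c_1+\frac{b_1}\tau=\frac{\tau^2}3,\qquad\frac\kappa2=\frac{\tau^5}{45}+\frac{b_1\tau^2}3+a_1\tau.\tag{3.5}$$

If $U$ is flat, a last interval would contradict (3.3) or (3.5). Conversely, infinitely many zeros imply flatness by Rolle's theorem.

(b) On $I_0$, the function $U''$ is concave with nonnegative boundary values. So $U$ is convex and $0\le U\le\kappa/2$ there. For $k\ge1$, we have

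$$c_k+c_{k+1}=L_k\langle1\rangle_k>0,\qquad c_k-c_{k+1}\ge L_k\langle1-2x^3\rangle_k\ge0.$$

The last inequality holds because $\ell_k$ is affine and nonnegative, and $1-2x^3$ has positive integral against both $x$ and $1-x$. Thus $|c_{k+1}|\le c_k\le\tau^2/3$. Since $U'''$ is monotone on $I_k$, we get $|U'''|\le\tau^2/3$ there. Since $m_k\ge\tau$, (3.4) gives $L_k\le\frac49\tau$. Now $U''$ has a zero in $\overline{I_k}$ and $U$ vanishes at both ends, so on $I_k$

$$|U|\le L_k^3\tau^2/24<\tau^5/45\le\kappa/2.$$

(c) If $v=0$, then $U$ is a polynomial without sign change in $(0,\frac12)$. Hence $\tau=\frac12$, and (3.5) gives $\kappa\ge1/720$. Conversely, for such $\kappa$, consider the polynomial with $U''''=-t$ determined by $\tau=\frac12$ and $(a_1,b_1,c_1)=(\kappa-\frac1{720},0,\frac1{12})$. It is convex, positive on $[0,\frac12)$, and satisfies all boundary conditions. It therefore equals $U$, which is then not flat.

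(d) Let $y_k=L_{k+1}/L_k$ and $\rho_k=T-\tau_k$ wherever these are defined. Inserting (3.4) for $k+1$ into (3.3) gives

$$(1+y_k)^3\le1+\Lambda_k,\qquad\Lambda_k:=\ell_k(\tau_k+\tfrac45L_k)/m_{k+1},\qquad k\ge1.\tag{3.6}$$

For even $k\ge2$, we have $\Lambda_k\le1$ and

$$\Lambda_k\Lambda_{k+1}\le\frac{\tau_{k+1}(1-\tau_{k+1})}{\tau_{k+2}(1-\tau_{k+2})}\le1.$$

Since (3.6) implies $y_j\le\Lambda_j/3$ for all $j\ge1$, it follows that

$$L_{k+1}\le0.26L_k,\qquad L_{k+2}\le L_k/9,\qquad\rho_k\le1.42L_k\qquad(k\ge2\text{ even}).\tag{3.7}$$

Moreover, $L_1\le\frac89\tau^2$ because $m_1\ge\frac12$, and $y_1\le\tau^{-1/3}-1$ by (3.6). Therefore

$$T-\tau\le\tfrac89\big(1.42\,\tau^{5/3}-0.42\,\tau^2\big).\tag{3.8}$$

As $\kappa\to0$, (3.5) gives $\tau\to0$, so $T/\tau\to1$. The bound on $U'''$ in $I_1$ gives $b_1=O(\tau^4)$ and $a_1=O(\tau^6)$. Hence $\kappa=\frac2{45}\tau^5(1+O(\tau))$, which proves (d). □

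Set $W_\kappa=\frac12-U_\kappa/\kappa$ on $[0,\frac12]$, and extend it by $W_\kappa(-t)=-W_\kappa(t)$ and $W_\kappa(t+1)=W_\kappa(t)+1$. By (3.2) and Lemma 3.1(b), $W_\kappa$ solves (3.1) and $|W_\kappa(t)-t|\le1$. The set $\{t\in[0,1]:W_\kappa(t)\in\Theta\}$ consists of $[T,1-T]$ and at most countably many further points. We denote its measure by

$$\sigma(\kappa):=1-2T(\kappa),\qquad\text{and set }\sigma(0):=1.\tag{3.9}$$

### 3.2. Uniqueness and stability

We now show that $W_\kappa$ determines the local behavior of solutions, including their singular arcs, in every dimension.

**Proposition 3.2.** *Let $F(\xi)=t_0+\nu\cdot\xi$ with $\nu\in\mathbb R^n\setminus\{0\}$, and put $\kappa=|\nu|^4$ and $w=W_\kappa\circ F$. Suppose that $R_k\to\infty$, that $F_k\to F$ locally uniformly, and that*

$$\Delta^2w_k+Q(w_k)\ni F_k,\qquad|w_k-F_k|\le M\qquad\text{in }B_{R_k}.$$

*Then $w_k\to w$ in $C^3_{\rm loc}(\mathbb R^n)$, and $\mathbf 1_{\{w_k\in\Theta\}}\to\mathbf 1_{\{w\in\Theta\}}$ almost everywhere.*

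*Proof.* We may assume $M\ge1$. Since $|\Delta^2w_k|\le M+\frac12$, the sequence is precompact in $C^3_{\rm loc}$. By maximal monotonicity of $Q$, every limit $\tilde w$ satisfies $\Delta^2\tilde w+Q(\tilde w)\ni F$ and $|\tilde w-F|\le M$. By interior estimates, the derivatives of $w$ and $\tilde w$ of orders one to three are bounded on $\mathbb R^n$, say by $M'$. Put

$$D=\tilde w-w,\qquad P=-D\,\Delta^2D.$$

Monotonicity of $Q$ gives $P\ge0$. We claim that $D=0$.

Consider a line parallel to $\nu$, with arc length $s$. On every segment of length $(2M+1)/|\nu|$, the mean $(w+\tilde w)/2$ takes a value $\theta\in\Theta$, say at $s_0$. Let $\delta=|D(s_0)|\le2M$. For $|s-s_0|<\delta/(4M')$, the functions $w$ and $\tilde w$ lie on opposite sides of $\theta$, at distance at least $\delta/4$ from it. Since $Q$ jumps by one at $\theta$, we have $P\ge\delta/2$ there. Thus, on almost every line,

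$$|D(s_0)|^2\le4M'\int_{|s-s_0|\le M/(2M')}P\,ds.$$

Every segment $I$ of a sufficiently large fixed length contains two such points at distance at least one, together with their integration intervals. Interpolating $D$ linearly between them gives

$$\int_ID^2\,ds\le C\int_I\big(|\partial_s^2D|^2+P\big)ds.$$

Now let $\omega(\xi)=\exp(-\gamma\sqrt{1+|\xi|^2})$ with $0<\gamma\le1$. This weight varies by a bounded factor on each segment, and $|\nabla\omega|+|\nabla^2\omega|\le C\gamma\omega$. We sum over segments, integrate over lines, and estimate $\nabla D$ by integration by parts. This gives

$$\int\omega\,(D^2+|\nabla D|^2)\le CX,\qquad X:=\int\omega\,(|\nabla^2D|^2+P)<\infty,$$

with $C$ independent of $\gamma$. On the other hand, $\int\omega P=-\int\nabla^2D:\nabla^2(\omega D)$ implies

$$X\le C\gamma\int\omega\,|\nabla^2D|\,(|\nabla D|+|D|)\le C\gamma X.$$

For small $\gamma$, this forces $X=0$ and hence $D=0$.

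It remains to consider the indicator functions. If $w(\xi)\notin\Theta$, then $w_k(\xi)\notin\Theta$ for large $k$. If $F(\xi)\in(i+T,i+1-T)$ with $i\in\mathbb Z$, then $V_k=w_k-i-\frac12$ tends to zero uniformly on a ball around $\xi$. On this ball, $V_k\Delta^2V_k\le-\frac T2|V_k|$ for large $k$, so Lemma 2.3 gives $V_k(\xi)=0$ for large $k$. All remaining points lie on countably many hyperplanes. □

### 3.3. The critical parameter

We use the following classical result; see [6] and [7, Chapter 2]. In the problem of minimizing $\int_0^\infty Y^2\,ds$ subject to $|Y''|\le1$ and given $(Y(0),Y'(0))\neq0$, the unique optimal trajectory reaches the origin in finite time. The distances of its successive switching times from the arrival time form a geometric progression with ratio $\mu=0.2421\ldots$

**Lemma 3.3.** *There is at most one $\kappa>0$ for which $U_\kappa$ is flat and $T(\kappa)=\frac12$.*

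*Proof.* For such $\kappa$,

$$U(t)=\frac16\int_t^{1/2}(s-t)^3(v(s)-s)\,ds,$$

so the sequence $\rho_k=\frac12-\tau_k$ determines $U$ and $\kappa$. With $\phi(x)=1-(1-x)^4$, the conditions $U(\tau_k)=0$ and $U''(0)=0$ read

$$\sum_{j\ge1}(-1)^{j-1}\phi\Big(\frac{\rho_{k+j}}{\rho_k}\Big)=\frac12-(-1)^k\frac{\rho_k}5,\qquad k\ge1,\tag{3.10}$$

$$\sum_{k\ge1}(-1)^{k-1}\rho_k(1-\rho_k)=\frac1{12}.\tag{3.11}$$

Put $r_k=\rho_{k+1}/\rho_k$.

(i) *Bounds.* We claim that

$$\rho_1<\tfrac16,\qquad0.15\le r_1\le0.32,\qquad0.15\le r_k\le0.27\quad(k\ge2).\tag{3.12}$$

The right-hand side of (3.8) increases with $\tau$ and is less than $0.161$ at $\tau=\frac13$. Hence $\tau>\frac13$, that is, $\rho_1<\frac16$. Then $y_1\le3^{1/3}-1$, and (3.7) gives successively

$$\rho_2\le0.63L_1,\qquad\rho_2\le0.065,\qquad\rho_3\le0.0193,\qquad\rho_4\le0.0103.$$

For odd $k$,

$$\Lambda_k=\frac{\frac12+\frac15(\rho_k+4\rho_{k+1})}{\frac12-\rho_{k+1}}.$$

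Thus $\Lambda_1\le1.35$, and $\Lambda_k\le1.046$ for $k\ge2$. By (3.6), $y_1\le0.33$ and $y_k\le0.27$ for $k\ge2$. Summing the lengths gives $r_k\le0.27$ for $k\ge2$ and $r_1\le0.33/(0.33+0.73)<0.32$. Finally, (3.10) gives $\phi(r_k)\ge\frac12-\frac15\rho_2>\phi(0.15)$.

(ii) *Convergence of the ratios.* Let $V_k(s)=(-1)^k\rho_k^{-4}U(\tau_k+\rho_ks)$ on $[0,1]$, extended by zero for $s>1$. On $(0,1)$, we have $V_k''''=-\frac12\operatorname{sign}V_k+O(\rho_k)$. Every subsequence has a further subsequence along which $V_k\to V$ in $C^3$ and $r_{k+j}\to r_j^*\in[0.15,0.27]$ for each $j\ge0$.

The function $Y=2V''$ satisfies $|Y''|\le1$ and $VY''=-|V|$. It switches exactly at the times $1-r_0^*\cdots r_j^*$ and arrives at the origin at time one. Every competitor $\tilde Y$ with the same initial data satisfies

$$\int_0^\infty Y(\tilde Y-Y)\,ds=2\int_0^1V(\tilde Y''-Y'')\,ds\ge0.$$

Hence $Y$ is optimal in Fuller's problem, and $r_1^*=\mu$. This shows that $r_k\to\mu$.

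(iii) *Difference of two solutions.* Let $(\tilde\rho_k)$ belong to a second such parameter. Put

$$\delta_k=\log(\tilde\rho_k/\rho_k),\qquad\eta_k=\delta_{k+1}-\delta_k.$$

We may assume $\delta_2\ge0$. By (3.12), $\eta_k=O(1)$ and $\delta_k=O(k)$. The sequences $\rho_k^{1-\theta}\tilde\rho_k^{\theta}$, $0\le\theta\le1$, satisfy (3.12), and their ratios tend to $\mu$ uniformly in $\theta$. We apply the mean value theorem in $\theta$ to each equation separately and write $\hat\rho$ for the respective intermediate sequence. From (3.10), we obtain

$$\sum_{i\ge0}(-1)^iB_i\,\eta_{k+i}=(-1)^{k-1}\frac{\hat\rho_k}5\,\delta_k,\tag{3.13}$$

where, suppressing the dependence on $k$,

$$B_i=\psi(x_{i+1})-\psi(x_{i+2})+\psi(x_{i+3})-\cdots,\qquad\psi(x)=4x(1-x)^3,\qquad x_j=\hat\rho_{k+j}/\hat\rho_k.$$

Since $\psi$ increases on $[0,\frac14]$, we have $0\le B_i\le\psi(x_{i+1})$ for $i\ge1$ and $\psi(x_1)-\psi(0.27x_1)\le B_0\le\frac12$. The function $\psi(x)-\psi(0.27x)$ is concave on $[0.15,0.32]$. Evaluating it at $0.15$, $0.27$ and $0.32$, and using $B_i\le4x_{i+1}$ for $i\ge2$, we find

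$$
\begin{aligned}
&B_0\ge0.187,&&\textstyle\sum_{i\ge1}3^{-i}B_i\le0.088&&\text{if }k\ge2,\\
&B_0\ge0.138,&&\textstyle\sum_{i\ge1}3^{1-i}B_i\le0.3&&\text{if }k=1.
\end{aligned}\tag{3.14}
$$

(iv) *Decay.* We have

$$B_0-\sum_{i\ge1}B_i=\sum_{j\text{ odd}}\big(\psi(x_j)-2\psi(x_{j+1})\big).$$

The terms with $j\ge3$ are nonnegative by (3.12). As $k\to\infty$, the first term tends to $\psi(\mu)-2\psi(\mu^2)>0.02$. For large $k$, (3.13) therefore gives

$$|\eta_k|\le0.96\sup_{j>k}|\eta_j|+Ck\,0.27^k.$$

Taking suprema over tails yields $\eta_k=O(k\,0.27^k)$. In particular, $N=\sup_{k\ge2}3^{k-2}|\eta_k|$ is finite.

(v) *Contraction.* For $k\ge2$, we have $3^{k-2}\hat\rho_k/5\le0.011$ and $|\delta_k|\le\delta_2+1.5N$. By (3.13) and (3.14),

$$0.187N\le0.088N+0.011(\delta_2+1.5N),$$

so that $N\le0.14\,\delta_2$. Equation (3.13) for $k=1$ now gives

$$\delta_1\ge\frac{B_0-0.042}{B_0+1/30}\,\delta_2\ge0.55\,\delta_2.$$

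From (3.11), we obtain $\sum_k(-1)^{k-1}\chi_k\delta_k=0$ with the decreasing sequence $\chi_k=\hat\rho_k(1-2\hat\rho_k)$. Inserting $\delta_k=\delta_2+\eta_2+\dots+\eta_{k-1}$ and bounding each alternating sum by its first term, we get

$$\chi_1\delta_1\le\hat\rho_2\delta_2+\sum_{i\ge2}\hat\rho_{i+1}|\eta_i|\le1.05\,\hat\rho_2\delta_2.$$

Since $\chi_1\ge\frac23\hat\rho_1$ and $\hat\rho_2\le0.32\hat\rho_1$, this yields $\delta_1\le0.51\,\delta_2$. The two bounds on $\delta_1$ force $\delta_1=\delta_2=N=0$, so the sequences coincide. □

**Theorem 3.4.** *The function $\sigma$ is continuous on $[0,\infty)$, and $1-\sigma(\kappa)=(1+o(1))(720\kappa)^{1/5}$ as $\kappa\to0$. There is $\kappa_c\in(\frac1{5468},\frac1{720})$ with the following properties.*

(a) *$\sigma(\kappa)>0$ if and only if $\kappa<\kappa_c$.*

(b) *For $0<\kappa\le\kappa_c$, the cell control switches infinitely often.*

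(c) *For $\kappa>\kappa_c$, it switches finitely often, and $(W_\kappa',W_\kappa'',W_\kappa''')\ne0$ wherever $W_\kappa\in\Theta$.*

(d) *It coincides with the rounding $Q(t)$ if and only if $\kappa\ge1/720$.*

*Proof.* Let $\kappa_k\to\kappa>0$, and apply Proposition 3.2 with $n=1$ to $w_k(\xi)=W_{\kappa_k}(\kappa_k^{1/4}\xi)$. This shows that $\sigma(\kappa)$ and $U_\kappa\in C^3$ depend continuously on $\kappa>0$. The behavior at zero is Lemma 3.1(d).

Consequently, the sets

$$O_1=\{\kappa>0:\sigma(\kappa)>0\},\qquad O_2=\{\kappa>0:(U_\kappa',U_\kappa''')(\tfrac12)\ne0\}$$

are open and disjoint. The set $O_2$ consists of those $\kappa$ for which $U_\kappa$ is not flat. By Lemma 3.1, $O_1$ contains all small $\kappa$, and $O_2$ contains $[\frac1{720},\infty)$. Since $(0,\infty)$ is connected, the complement of $O_1\cup O_2$ is nonempty. By Lemma 3.3, it is a single point $\kappa_c$. Hence $O_1=(0,\kappa_c)$ and $O_2=(\kappa_c,\infty)$.

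Claims (a)–(d) now follow from Lemma 3.1. The lower bound on $\kappa_c$ follows from (3.5) and $\tau>\frac13$. □

**Remark 1.** An approximate solution of (3.10) and (3.11) gives $\rho_1\approx0.124$ and $\kappa_c\approx4.83\cdot10^{-4}$. With this value, the cell problem has a singular arc when the distance $h/|\nabla f|$ between consecutive level sets $\{f=u_i\}$ exceeds about $6.75\,\alpha^{1/4}$. These digits are not certified and are not used in any proof.

## 4. Size of the singular arc and existence

We return to problem (1.1). Limits are taken along arbitrary sequences of parameters, whose index we suppress.

### 4.1. Asymptotic measure

**Theorem 4.1.** *Assume (A1) and (A2), and let $h\to0$ and $\alpha/h^2\to0$. Then (1.2) holds. More precisely:*

(a) *If $\alpha/h^4\to\kappa\in[0,\infty)$, then $\mathbf 1_{\mathcal S}$ converges weakly-$*$ in $L^\infty(\Omega)$ to $\sigma(\kappa|\nabla f|^4)$.*

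(b) *If $\alpha/h^4\to\infty$, then*

$$\Big(\frac{\alpha^{1/4}}h\Big)^n|\mathcal S|\ \longrightarrow\ \int_{\mathbb R^n}\sigma(|\xi|^4)\,d\xi\sum_{\nabla f(x_*)=0}\frac1{|\det\nabla^2f(x_*)|}.$$

*Proof.* Consider points $x$, possibly depending on the parameters, that stay in a compact subset of $\Omega$ and satisfy $\varepsilon\nabla f(x)/h\to\nu\ne0$. With $i=\lfloor f(x)/h\rfloor$, put

$$w(\xi)=\frac{q(x+\varepsilon\xi)}h-i,\qquad F(\xi)=\frac{f(x+\varepsilon\xi)}h-i.\tag{4.1}$$

By Proposition 2.2, $\Delta^2w+Q(w)\ni F$ and $|w-F|\le C$. Furthermore, $F(0)\in[0,1)$, $\nabla F(0)\to\nu$, and $\nabla^2F=O(\varepsilon^2/h)\to0$. Hence Proposition 3.2 applies along every subsequence for which $F(0)$ converges.

Let $\theta_R(x)=|\mathcal S\cap B_{R\varepsilon}(x)|/|B_{R\varepsilon}|$. The limiting indicator function is periodic in the direction of $\nu$ with mean $\sigma(|\nu|^4)$. Its averages over large balls approach this mean uniformly under translations. Therefore

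$$\lim_{R\to\infty}\ \limsup_{h\to0}\ \big|\theta_R(x)-\sigma(|\nu|^4)\big|=0.\tag{4.2}$$

(a) Suppose first that $\kappa>0$. Then (4.2) holds at every fixed noncritical point $x$, with $\nu=\kappa^{1/4}\nabla f(x)$. For $\varphi\in C_c(\Omega)$ and fixed $R$, we have $\int\varphi\,(\mathbf 1_{\mathcal S}-\theta_R)\,dx\to0$, because $R\varepsilon\to0$. The claim follows from (4.2), Fatou's lemma and dominated convergence.

Suppose now that $\kappa=0$, and fix $\delta\in(0,\frac12)$. By Corollary 2.4, $\Omega\setminus\mathcal S$ is eventually contained, up to a null set, in $\{\operatorname{dist}(f/h,\mathbb Z)<\delta\}$. The image of Lebesgue measure under $f$ is absolutely continuous, so the measure of this set tends to $2\delta|\Omega|$ by the Riemann–Lebesgue lemma. Hence $|\Omega\setminus\mathcal S|\to0$.

(b) Here $\lambda=h/\varepsilon\to0$ and $\varepsilon/\lambda=\varepsilon^2/h\to0$. Since $\nabla q=0$ almost everywhere on $\mathcal S$, estimate (2.4) gives

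$$|\nabla f|\le Ch/\varepsilon\qquad\text{almost everywhere on }\mathcal S.\tag{4.3}$$

By (A2), $\mathcal S$ thus lies, up to a null set, in the balls of radius $C\lambda$ around the finitely many critical points.

Let $x_*$ be one of them and $H=\nabla^2f(x_*)$. For fixed $\zeta\ne0$, relation (4.2) holds at $x=x_*+\lambda\zeta$ with $\nu=H\zeta$. In the variable $\zeta$, the averaging radius is $R\varepsilon/\lambda\to0$. As in (a), it follows that $\mathbf 1_{\mathcal S}(x_*+\lambda\zeta)$ converges weakly-$*$ to $\sigma(|H\zeta|^4)$ on bounded sets. Integrating over a large ball and summing over $x_*$ proves (b).

To obtain (1.2), we may pass to subsequences on which (a) or (b) applies. Since $\sigma$ is continuous with compact support, the integral in (1.2) has the same limit as $|\mathcal S|$, after division by $\lambda^n$ in case (b). This limit is positive, because $\sigma(0)=1$ and $f$ has an interior extremum. □

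Where the limiting volume fraction vanishes with a margin, the control is exactly multi-bang already for positive $h$.

**Proposition 4.2.** *Assume (A1) and (A2), let $K\subset\Omega$ be compact, and let $\kappa'>\kappa_c$. If $h$ and $\alpha/h^2$ are sufficiently small, then*

$$\bar u(x)\in\{u_1,\dots,u_d\}\quad\text{for almost every }x\in K\text{ with }\alpha|\nabla f(x)|^4\ge\kappa'h^4.$$

*If $K$ has interior points, this fails for every $\kappa'<\kappa_c$.*

*Proof.* Suppose the first claim fails. By Proposition 2.2 and (4.3), there is a sequence of parameters and of points $x\in K$ with

$$q(x)\in h\Theta,\qquad\nabla^jq(x)=0\quad(j=1,2,3),\qquad\kappa'\le|\varepsilon\nabla f(x)/h|^4\le C.$$

By Proposition 3.2, a subsequence of the functions $w$ in (4.1) converges in $C^3_{\rm loc}$ to $W_\kappa(t_0+\nu\cdot\xi)$, where $\kappa=|\nu|^4>\kappa_c$. Then $W_\kappa(t_0)\in\Theta$, and the first three derivatives of $W_\kappa$ vanish at $t_0$. This contradicts Theorem 3.4(c).

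For the second claim, take $\alpha=\kappa h^4$ with $\kappa>0$ such that $\kappa'<\kappa|\nabla f|^4<\kappa_c$ on some ball in $K$. Then apply Theorems 4.1(a) and 3.4(a). □

### 4.2. Existence of optimal controls

**Theorem 4.3.** *Assume (A1) and (A2). There are positive constants $C_1$, $C_2$ and $h_0$, depending only on $\Omega$, $f$ and $u_\pm$, such that the following holds for $h,\alpha\le h_0$.*

(a) *If $\alpha\le C_1h^2$, problem (1.1) has no solution.*

(b) *If $\alpha\ge C_2h^2$, problem (1.1) has a unique solution, and this solution takes values in $\{u_1,\dots,u_d\}$ almost everywhere.*

*Proof.* By Lemma 2.1, it suffices to decide whether $|\mathcal S|=0$.

(a) If the claim fails, there is a sequence with $h\to0$, $\alpha/h^2\to0$ and $|\mathcal S|=0$. This contradicts Theorem 4.1.

(b) If the claim fails, there is a sequence with $\varepsilon\to0$, $h/\varepsilon^2\to0$ and $|\mathcal S|>0$. By Proposition 2.2, we can choose points $x$ with $\nabla q(x)=0$ and $\nabla^2q(x)=0$. Estimate (2.4) gives $\nabla f(x)\to0$, so a subsequence of these points converges to a critical point $x_*\in\Omega$.

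Let $f_2$ be the second-order Taylor polynomial of $f$ at $x$, and put $Z(\xi)=\varepsilon^{-2}(q-f_2)(x+\varepsilon\xi)$. By (2.3), (2.4) and $|q-\bar u|\le h/2$, we have locally uniformly

$$|Z|\le C+o(1),\qquad\Delta^2Z+Z=\varepsilon^{-2}\big(f-f_2+q-\bar u\big)(x+\varepsilon\xi)\to0.$$

A subsequence therefore converges in $C^3_{\rm loc}$ to a bounded solution of $\Delta^2Z+Z=0$ on $\mathbb R^n$. This solution is zero, since the symbol $|\xi|^4+1$ does not vanish. But $\nabla^2Z(0)=-\nabla^2f(x)\to-\nabla^2f(x_*)\ne0$, a contradiction. □

## 5. Conclusion

Under (A1) and (A2), refining the set of control states removes the singular arc in two stages. Its volume is lost when $d$ has order $\alpha^{-1/4}$, through a transition with a universal profile $\sigma$ and a single critical value $\kappa_c$. Small pieces survive near the critical points of $f$ and prevent the existence of an optimal control until $d$ has order $\alpha^{-1/2}$.

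Two questions remain open. We have not shown that $\sigma$ is monotone on $[0,\kappa_c]$. We have also not described the window $C_1h^2<\alpha<C_2h^2$, where the rescaled problem has a quadratic right-hand side and the cell problem no longer applies.
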